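# A SHORT PROOF OF THE POSITIVE-POISSON CHARACTERIZATION IN DISCRETE SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

A random number $N\ge 1$ of objects is distributed multinomially among $m\ge 3$ boxes, which are searched one at a time until some object is found. Smith and Kimeldorf proved that a box-by-box test function selects an optimal search, for all costs, location probabilities and detection probabilities, if and only if $N$ is positive-Poisson. A short, self-contained proof of this theorem is given. Both directions rest on one interchange formula. For the converse, raising a single cost leads to a functional equation, which is solved by taking a mixed derivative.

**1. Introduction and summary.** Fix the number $m$ of boxes, and let the number $N\ge1$ of objects have distribution $\mathbf p=(p_1,p_2,\dots)$. The objects are placed independently, each going to box $k$ with probability $\pi_k>0$. A search of box $k$ costs $c_k>0$ and detects each object there with probability $\alpha_k\in[0,1]$, independently over objects and searches. A *searching sequence* $\mathbf s=(s_1,s_2,\dots)$ lists the boxes to be searched, with repetitions allowed. Its *risk* $r(\mathbf s)\le\infty$ is the expected cost paid up to the first detection. A sequence of least risk is *optimal*, and *it is optimal to search box $k$* if some optimal sequence begins with $k$.

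Say that $\mathbf p$ has a *separable rule* if there is a *test function* $g$ such that, whatever $\boldsymbol\alpha$, $\boldsymbol\pi$ and $\mathbf c$ may be, it is optimal to search any box which maximizes $g(\alpha_k,\pi_k,c_k)$. Call $\mathbf p$ *positive-Poisson* with parameter $\lambda\ge0$, written $pp(\lambda)$, if $p_n$ is proportional to $\lambda^{n-1}/n!$. Here and below $0^0=1$, so $\lambda=0$ is the classical case of one object, for which $\alpha_k\pi_k/c_k$ is a test function (see Black (1965)).

Smith and Kimeldorf (1975) showed that, for $m\ge3$, the distributions with a separable rule are exactly the positive-Poisson ones. Theirs is the only earlier proof we know. It uses an existence theorem of Strauch (1966), formulas for the posterior distributions, and six lemmas, one of them stated without proof. Assaf and Zamir (1987) treat two boxes and search in continuous time. For analogous characterizations of index rules in scheduling, see Rothkopf and Smith (1984) and Rothblum and Rothkopf (1994).

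Section 2 proves the theorem from first principles. From Smith and Kimeldorf we keep the function $h$ below, adjacent interchanges, the choice $\alpha_k=1$, $c_k=h(\pi_k)$, the resulting three-box equation, and the appeal to analyticity. The argument is simplified in three places.

(a) The risk is written in terms of unconditional detection probabilities, as Black did for one object. Comparing partial sums then makes the posterior formulas and the existence theorem unnecessary.

(b) The test function is never identified. We use only that changing the cost of one box leaves the test values of the others unchanged. Consistency properties of this kind have been used in other problems by Rothblum and Rothkopf (1994) and Choi (2026, Theorem 3).

(c) A mixed derivative reduces the functional equation to the statement that $h''/h'$ is invariant under a contraction. This replaces the derivation of two differential equations, the elimination between them, and the solution of a nonlinear equation of second order.

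Section 3 contains remarks which are not needed in the proofs.

**2. Distributions admitting a separable rule.** Put

$$h(x)=1-\sum_{n=1}^\infty p_n(1-x)^n. \tag{2.1}$$

This function increases strictly and continuously from $h(0)=0$ to $h(1)=1$. On $(0,1)$ it is real analytic, with $h'>0$ and $h''\le0$.

Give the $n$th search of box $k$ the *weight* $\pi_k\alpha_k(1-\alpha_k)^{n-1}$. This is the probability that it is the first search to detect a specified object. The weights of successive searches of one box do not increase, and the weights of all possible searches add up to at most 1.

Let $w_t$ be the total weight of the first $t$ searches of $\mathbf s$. Each object escapes these searches with probability $1-w_t$, so all of the objects escape with probability $1-h(w_t)$. Hence

$$r(\mathbf s)=\sum_{t=1}^\infty c_{s_t}\,[1-h(w_{t-1})]. \tag{2.2}$$

In a sequence of finite risk, consider consecutive searches of different boxes $i$ and $j$. Let their weights be $u$ and $v$, and let the searches before them have total weight $w$. Interchanging them affects only two terms of (2.2), and

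$$r(\dots,i,j,\dots)-r(\dots,j,i,\dots)=c_i[h(w+v)-h(w)]-c_j[h(w+u)-h(w)]. \tag{2.3}$$

Call a sequence *greedy* if at each stage it chooses a box $k$ maximizing $h(u_k)/c_k$, where $u_k$ is the weight of the next search of box $k$. Ties may be broken in any way.

THEOREM 1. *If $\mathbf p$ is $pp(\lambda)$, then every greedy sequence is optimal. In particular, $\mathbf p$ has a separable rule, with test function*

$$(1-e^{-\lambda\alpha_k\pi_k})/c_k\quad\text{if }\lambda>0,\qquad\qquad \alpha_k\pi_k/c_k\quad\text{if }\lambda=0 .$$

PROOF. Here $h(x)=(1-e^{-\lambda x})/(1-e^{-\lambda})$ if $\lambda>0$, and $h(x)=x$ if $\lambda=0$. In both cases

$$h(w+u)-h(w)=e^{-\lambda w}h(u), \tag{2.4}$$

so the difference (2.3) is nonpositive whenever $h(u)/c_i\ge h(v)/c_j$.

Let $\mathbf s^*$ be greedy, and let $\mathbf s$ be a sequence of finite risk which agrees with $\mathbf s^*$ through stage $t\ge0$. We claim that $\mathbf s$ can be made to agree with $\mathbf s^*$ through stage $t+1$ at no increase in risk. If $w_t=1$, all later terms of (2.2) vanish and the claim is trivial. Suppose that $w_t<1$.

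Finite risk forces $w_n\to1$. Thus $\mathbf s$ contains every search of positive weight, and at least one such search remains after stage $t$. The search made by $\mathbf s^*$ at stage $t+1$, say of box $i$, therefore has weight $u>0$, and so occurs in $\mathbf s$. Any search of $\mathbf s$ which precedes it and follows stage $t$, say of box $j$ with weight $v$, satisfies $h(v)/c_j\le h(u)/c_i$. This is because $i$ was the greedy choice and the weights for box $j$ do not increase. Adjacent interchanges now bring the search of box $i$ to stage $t+1$ without raising the risk, which proves the claim.

Starting from any $\mathbf s$ of finite risk, apply the claim $t$ times. It shows that the $t$th partial sum of the series for $r(\mathbf s^*)$ is at most $r(\mathbf s)$. Letting $t\to\infty$ gives $r(\mathbf s^*)\le r(\mathbf s)$, and this is trivially true also when $r(\mathbf s)=\infty$. ∎

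For the converse, let $m\ge3$ and $a=3/m$. On the open triangle
$$\Delta=\{(x,y,z): x,y,z>0,\ x+y+z=a\}$$
define

$$D(x,y,z)=h(y)[h(x+z)-h(x)]-h(z)[h(x+y)-h(x)].$$

LEMMA 1. *If $m\ge3$ and $\mathbf p$ has a separable rule, then everywhere on $\Delta$*

$$D(x,y,z)\,D(y,z,x)\,D(z,x,y)=0. \tag{2.5}$$

PROOF. Take $\boldsymbol\alpha=(1,\dots,1)$, $(\pi_1,\pi_2,\pi_3)=(x,y,z)$, and $\pi_k=1/m$ for $k>3$. A repeated search has weight zero, so it only adds to the risk while some box is unsearched. Once all boxes have been searched, nothing more is paid. We need therefore consider only the $m!$ orderings of the boxes.

By compactness there is a $K$ such that $K[h(w+\pi_k)-h(w)]>1$ for all $k$ and all $w\in[0,1-\pi_k]$. Call a box *dear* if it costs $K$, and *cheap* if it costs at most 1. The difference (2.3) is positive when $i$ is dear and $j$ is cheap. Hence, if every box is cheap or dear, each optimal ordering puts the cheap boxes first.

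Give boxes $k=1,2,3$ the cheap costs $c_k=h(\pi_k)$, and make any other boxes dear. For a permutation $(i,j,k)$ of $(1,2,3)$, let $R(i,j,k)$ be the sum of the first three terms of (2.2) for an ordering which begins $i,j,k$. The later terms do not depend on this permutation, so an optimal ordering must minimize $R$. By (2.3) with $w=0$, we have $R(i,j,k)=R(j,i,k)$; call this number $R_k$. By (2.3) again, the three factors in (2.5) are
$$R_3-R_2,\qquad R_1-R_3,\qquad R_2-R_1 .$$

Suppose that none of them is zero. Then one of the $R_k$, say $R_3$, is strictly the smallest. Lower $c_3$ so slightly that $R(1,2,3)$ and $R(2,1,3)$ stay below the other four values of $R$. Every optimal ordering then begins with box 1 or box 2. So the test function attains its maximum at one of these boxes, say box 1.

Now raise $c_2$ to $K$. Only the test value of box 2 can change, so the maximum is still attained at box 1 or box 2. It is therefore optimal to search one of these two. But the cheap boxes are now 1 and 3, and since $c_3$ was lowered,

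$$r(1,3,\dots)-r(3,1,\dots)=h(\pi_1)\,[h(\pi_3)-c_3]>0 .$$

Thus every optimal ordering begins with box 3, a contradiction. ∎

THEOREM 2. *For $m\ge3$, every distribution $\mathbf p$ with a separable rule is positive-Poisson.*

PROOF. The factors in (2.5) are real analytic on the connected open triangle $\Delta$, so one of them vanishes identically. Since $\Delta$ is invariant under permutations of the coordinates, $D\equiv0$. That is,

$$h(x)[h(y)-h(z)]=h(y)h(a-y)-h(z)h(a-z),\qquad x=a-y-z. \tag{2.6}$$

Regard $y$ and $z$ as the independent variables and apply $\partial^2/\partial y\,\partial z$. The right side disappears, and we obtain

$$h''(x)[h(y)-h(z)]=h'(x)[h'(y)-h'(z)].$$

Divide by $y-z$ and let $z\to y$. This gives $h''(x)h'(y)=h'(x)h''(y)$ whenever $x,y>0$ and $x+2y=a$. So the continuous function $L=-h''/h'\ge0$ satisfies

$$L(x)=L\!\left(\frac{a-x}{2}\right),\qquad 0<x<a .$$

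The map $x\mapsto(a-x)/2$ sends $(0,a)$ into itself and halves the distance to $a/3$. Iterating it shows that $L$ has the constant value $\lambda=L(a/3)$ on $(0,a)$.

By (2.1), the identity $-h''=\lambda h'$ reads

$$\sum_{n=1}^\infty n(n+1)p_{n+1}(1-x)^{n-1}=\lambda\sum_{n=1}^\infty np_n(1-x)^{n-1}.$$

Power series which agree on an interval have the same coefficients, so $(n+1)p_{n+1}=\lambda p_n$ for all $n\ge1$. Hence $p_n=p_1\lambda^{n-1}/n!$. ∎

**3. Remarks on the formulation.** Theorem 1 can be restated in terms of posterior probabilities. After unsuccessful searches of total weight $w<1$, a search of weight $u$ succeeds with conditional probability $[h(w+u)-h(w)]/[1-h(w)]$. When $\mathbf p$ is $pp(\lambda)$, (2.4) shows that this is $h(u)$ times a positive factor common to all boxes. The greedy sequences are then those which always maximize the current probability of success per unit cost. These are the sequences that always search what Smith and Kimeldorf call a most inviting box.

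Those authors define an optimal box through optimal stationary strategies, and their definition is equivalent to ours. One implication is immediate. For the other, (2.2) is lower semicontinuous on the compact space $\{1,\dots,m\}^{\mathbb N}$, so an optimal sequence exists from every posterior state. Take any rule which selects, in each state, the first box of some optimal sequence. Each initial segment of the sequence it generates extends to an optimal sequence, so passing to the limit in the partial sums shows that the rule is optimal.

The proof of Theorem 2 uses less than its hypothesis. Only $\boldsymbol\alpha=(1,\dots,1)$ occurs, and within the proof of Lemma 1 only the costs vary. For $m\ge3$ the conclusion therefore holds even if each box has its own test function $g_k(\boldsymbol\alpha,\boldsymbol\pi,c_k)$, depending on everything except the costs of the other boxes.
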